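# Sharp $L^p$ Mixing Times of a Random DFA over a Fixed Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic finite automaton (DFA) reading a uniform string performs a random walk on its states. Angluin and Chen showed that on a random DFA this walk converges in polynomial time in χ-square distance. In this paper we determine the convergence time when the alphabet size $s\ge2$ is fixed and the number of states $n$ grows. With probability $1-o(1)$, the time to reach $L^p$ distance $e^{-k}$ from the worst start state is given, up to a factor $1+o(1)$, by one explicit formula for all $1\le p\le\infty$ and all $k\ge0$. The formula has phase transitions at an exponent $p_c>2$ and at $2p_c$, both caused by states of polynomially small stationary probability. In χ-square distance the time is $(1+o(1))(\log n+2k)/\log s$. For $k=O(\log n)$ we locate it within two steps and find the asymptotic value of the distance.

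**Keywords:** Deterministic finite automaton · Random DFA · Random walk · Mixing time · Cutoff

## 1 Introduction

Random automata are the standard test case for asking whether typical regular languages are easier to learn than the worst ones. A learner who receives uniform strings sees the end of a random walk on the target automaton. The rate at which this walk forgets its start therefore decides how long the strings should be. Angluin and Chen [2] based their reconstruction algorithm on such a rate. Their main theorem states that on a random DFA with $n$ states and $s$ symbols, the χ-square distance from the stationary distribution is at most $e^{-k}$ after $2C(C+1)sn^{1+C}(\log n+k)\log_s n$ steps, where $C$ depends on $s$. More recently, Cheng [7] gave a polynomial-time learner for two symbols that needs only the accept/reject bits.

Two works supply the best bounds we know for the walk itself. Bordenave, Caputo and Salez [5] proved cutoff in total variation at time $\log_s n$ for random digraphs in which each vertex has $s$ distinct out-neighbors. Addario-Berry, Balle and Perarnau [1] showed that the least positive stationary probability is $n^{-1-\eta+o(1)}$ for an explicit $\eta=\eta(s)>0$. It is attained at the top of a *tower*, a long and narrow in-neighborhood. Combining these two results with submultiplicativity gives a χ-square convergence time of $O((\log n+k)\log n)$. Total variation cannot locate the true time, because it hardly sees the towers, while the stronger distances divide by their small probabilities.

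We determine the true time for every fixed $s\ge2$. Theorem 1 gives it to first order in every $L^p$ distance and at every accuracy. Towers do not affect the leading term for $p\le p_c=1+1/\eta$. They delay the cutoff for $p>p_c$, and they produce a further regime for $p>2p_c$. For two symbols $p_c\approx2.299$, so the χ-square distance lies just below the first transition. Theorem 2 gives the asymptotic value of that distance from the cutoff time to any constant multiple of it.

A cutoff time that depends on $p$ was found by Lubetzky and Peres [12] on Ramanujan graphs. The stationary distribution is uniform there, so the mechanism is different. Our proofs use the removal of tangled paths, due to Friedman [10] and Bordenave [4] and applied to digraphs by Coste [8]. From [1] we take the towers and their comparison with a branching process, and from [5] the approximation of the stationary distribution by counts of short paths. What we add is an entrywise estimate that scales with the stationary probability of the target state, a matching lower bound at towers, and a moment bound that allows arbitrary local weights. For very small distances we also need the modulus of the second eigenvalue. Bounds of this kind are known in related models [6,8,9], and we claim no novelty for that step.

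## 2 Preliminaries

A DFA has a state set $Q$ of size $n$, an alphabet $\Sigma$ of size $s$, a transition function $\varphi:Q\times\Sigma\to Q$, a start state and a set of accepting states. In a *random DFA* the values $\varphi(q,\sigma)$ are independent and uniform on $Q$. Let $G$ be the underlying directed multigraph, $A$ its adjacency matrix and $P=A/s$ the transition matrix of the walk. Throughout, $s\ge2$ is fixed, $\log$ is the natural logarithm, $L=\log_s n$, and *whp* means with probability $1-o(1)$ as $n\to\infty$.

Let $\lambda$ be the positive root of $1-\lambda=e^{-s\lambda}$, and put
$$\eta=\frac{\log s}{s\lambda-\log s},\qquad \mu=s(1-\lambda)=s^{-1/\eta}.$$
The number $1-\lambda$ is the smaller fixed point of $\psi(x)=e^{s(x-1)}$. Since $s-1/s>2\log s$, we have $\psi(s^{-2})<s^{-2}$. Hence $1-\lambda<s^{-2}$, which gives $0<\eta<1$.

The following facts are due to Grusho [11] and Balle [3].

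**Lemma 1.** *Whp $G$ has exactly one closed strongly connected component $\tilde V$. It is aperiodic and has $\tilde n=(\lambda+o(1))n$ states.*

Let $\pi$ be the stationary distribution, whose support is $\tilde V$. Define
$$\Delta_p(t)=\max_{u\in Q}\Big(\sum_{v\in\tilde V}\pi(v)\Big|\frac{P^t(u,v)}{\pi(v)}-1\Big|^p\Big)^{1/p},\qquad T_p(k)=\min\{t:\Delta_p(t)\le e^{-k}\},$$
with the usual meaning at $p=\infty$. The χ-square distance of [2] is $\Delta_2$. By convexity, $\Delta_p(t)$ is nonincreasing in $t$ and nondecreasing in $p$. Also $P^t(u,Q\setminus\tilde V)\le\Delta_1(t)$, so $\|P^t(u,\cdot)-\pi\|_1\le2\Delta_1(t)$.

Let $\mathbf 1$ be the all-one column vector and $U$ the uniform distribution on $Q$, as a row vector. We use
$$\bar P=P-\mathbf 1U,\qquad \bar A=s\bar P,\qquad D_t=A^t-s^t\mathbf 1\pi,$$
$$Z_t(v)=\sum_uA^t(u,v),\qquad \omega_t=\max\{1,\sqrt{s^t/n}\}.$$
The norm of a matrix is its largest absolute row sum.

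We write $X\lesssim Y$ if, for each fixed $\varepsilon>0$, whp $X\le n^\varepsilon Y$ simultaneously for all states and all parameters in the stated range. From now on $C>1$ is an arbitrary constant.

## 3 Convergence of Random Walks on a Random DFA

This section proves the following two theorems.

**Theorem 1.** *Fix $s\ge2$ and $\varepsilon>0$. For $1\le p\le\infty$ and $k\ge0$, let $\kappa=k/\log s$ and*
$$\Theta_p(k)=\max\Big\{L+2\kappa,\ \ (1+\eta)\Big(1-\frac1p\Big)L+\kappa,\ \ (1+\eta)\Big(1-\frac2p\Big)L+2\kappa\Big\}.$$
*Whp, simultaneously for all such $p$ and $k$,*
$$(1-\varepsilon)\,\Theta_p(k)\le T_p(k)\le(1+\varepsilon)\,\Theta_p(k).$$

Let $p_c=1+1/\eta>2$. For $p\le p_c$ the first term is always largest. For $p_c<p<\infty$ the second is largest when $k/\log n$ is small. As $k$ grows, it gives way to the first term if $p<2p_c$ and to the third if $p>2p_c$.

Let $J(u)\ge1$ be the least length at which two distinct strings lead from $u$ to the same state, and let $J=\min_uJ(u)$.

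**Theorem 2.** *Fix $s\ge2$ and $C>1$. Whp, uniformly for $L-C\le t\le CL$,*
$$\Delta_2(t)^2=\big(1+2s^{-J}+o(1)\big)\,\tilde n\,s^{-t}.$$
*Moreover, whp for all $0\le k\le C\log n$,*
$$\Delta_2(t)\le e^{-k}\ \text{ if }\ t\ge\frac{\log n+2k}{\log s}+1,\qquad \Delta_2(t)>e^{-k}\ \text{ if }\ t\le\frac{\log n+2k}{\log s}-1 .$$

The argument has three parts. We bound the entries of $D_t$, adapt the bound to states of small probability, and then evaluate the squares of the entries.

### 3.1 Entrywise Bounds

An *arc* is any triple $e=(q,\sigma,q')\in Q\times\Sigma\times Q$. Its *slot* is $(q,\sigma)$ and its *head* is $q'$. It is *present* if $\varphi(q,\sigma)=q'$. Put $X_e=\mathbb 1\{e\text{ is present}\}-1/n$. A *path* $\gamma$ is a sequence of consecutive arcs, present or not, with repetitions allowed. Let $X_\gamma$ be the product of $X_e$ along $\gamma$. Then $\bar A^t(u,v)$ is the sum of $X_\gamma$ over the paths of length $t$ from $u$ to $v$.

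The *rank* of a weakly connected graph with $V$ vertices and $E$ arcs is $g=E-V+1$. A path is *tangled* if its graph has rank at least 2. Let $\ell=\lfloor L/20\rfloor$, and cut each path from its start into *blocks* of length $\ell$, the last possibly shorter. A path is *admissible* if none of its blocks is tangled. Let $B_t(u,v)$ be the sum of $X_\gamma$ over the admissible paths of length $t$ from $u$ to $v$.

**Lemma 2.** *The sum of $|X_\gamma|$ over all tangled paths of length at most $\ell$ is $\lesssim n^{-3/4}$. In particular, whp every path of present arcs is admissible.*

*Proof.* Distinct slots are independent. For $d$ distinct arcs in one slot, $\mathbb E\prod|X_e|\le(d+1)n^{-d}$. Hence $\mathbb E|X_\gamma|\le(2/n)^E$.

In a path of rank $g$, a slot carries at most $g+1$ arcs. Each step is described by its symbol and one of $g+3$ options: an old arc, a new arc to a new vertex, or a new arc to an old vertex. The last option occurs $g$ times, with at most $\ell+1$ targets each time. The vertices can be named in at most $n^V$ ways. Since $2s(g+3)\le s^{g+3}$ for $g\ge2$, the expected sum is at most
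$$\ell\sum_{g\ge2}\big(2s(g+3)\big)^\ell(\ell+1)^gn^{1-g}\le n^{-3/4+o(1)}.$$
Markov's inequality gives the first claim. A present tangled block would have $|X_\gamma|\ge1/2$. ∎

A *system* is an $m$-tuple $(\gamma_1,\dots,\gamma_m)$ of admissible paths of a common length $t$ whose union $H$ is connected. Its rank is that of $H$. The *load* of a slot is the number of steps, over all $m$ paths, that use it. The *size* of the system is
$$\tfrac12\sum_{\text{slots}}\min\{\text{load},2\}.$$
The size is at most $mt/2$, and at most the number of arcs of $H$.

**Lemma 3.** *For each $0<\rho<1$ there is $0<\theta\le1/5$ such that the following holds for fixed $m$ and $C$ and all large $n$. Let $1\le t\le CL$ and $0\le r\le\theta L$, and let $\Phi$ be a deterministic function with $|\Phi|\le1$. Let $\mathcal C$ be a set of systems of rank $g$ and size at most $z$, in which $j$ specified endpoints are $j$ given distinct states. Writing $v_i$ for the end of $\gamma_i$,*
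$$\sum_{\mathcal C}\Big|\mathbb E\Big[\Phi\big(Z_r(v_1),\dots,Z_r(v_m)\big)\prod_iX_{\gamma_i}\Big]\Big|\le n^{\rho(g+2m)}\,n^{1-j-g}\,s^{z}.$$

*Proof.* Suppose $H$ has $V$ vertices, $E$ arcs and $S$ slots, of which $I$ have load 1. Then $S\le z+I/2$.

*Counting the systems.* A system has at most $K=O(1)$ blocks. Mark their endpoints and all vertices of total degree at least 3. Every unmarked vertex has one incoming and one outgoing arc. As $\sum(\deg-2)=2g-2$, at most $2g+4K$ vertices are marked. So $H$ consists of at most $3g+4K$ directed chains between marked vertices.

An untangled path is either simple, or follows a stem, winds around one cycle and leaves along a tail. It is therefore determined by its start, its length and its set of chains. We record the ends, length and first symbol of each chain, and the start and set of chains of each block. It remains to name the vertices and to choose one symbol at each unmarked vertex. Thus, for a constant $c$, the number of systems with given $V$ and $S$ is at most
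$$(\log n)^{c(g+1)}\,n^{V-j}s^S.\tag{1}$$

*The expectation for one system.* Take a slot of load $a$ that carries $d$ arcs, where arc $e$ is used $a_e$ times. Multiplying the uniform law of its head by $\prod X_e^{a_e}$ gives the signed measure
$$\Big(-\frac1n\Big)^aU+\sum_e\frac1n\Big(-\frac1n\Big)^{a-a_e}\Big[\Big(1-\frac1n\Big)^{a_e}-\Big(-\frac1n\Big)^{a_e}\Big]\delta_{\mathrm{head}(e)}.$$
For $a=1$ this is $(\delta_{\mathrm{head}(e)}-U)/n$. For $a\ge2$ the absolute values of the coefficients sum to at most $(1+1/n)3^{d-1}n^{-d}$. At most $m$ vertices of $H$ have no outgoing arc, so $\sum(d-1)=E-S\le g+m$.

Expand the product of these measures over the slots. The expectation becomes the mean, over a random DFA $G$, of a linear combination of values of $\Phi$. Each value is computed in a graph obtained from $G$ by redirecting some slots along arcs of $H$. The absolute values of the coefficients sum to at most $2\cdot3^{g+m}2^In^{-E}$.

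Call a vertex of $H$ *near* if it reaches $\{v_1,\dots,v_m\}$ within $r$ steps in $G\cup H$. Suppose a slot of load 1 belongs to a vertex that is not near. Redirecting that slot never changes any $Z_r(v_i)$, so the terms cancel in pairs. The combination therefore vanishes unless there are at least $I/s$ near vertices.

Let $\beta$ count the vertices of $H$ that have a path in $G$, of length between 1 and $r$, to a vertex of $H$. Every near vertex reaches one of these, or some $v_i$, within $r$ steps inside $H$. A forest of shortest such routes has at most $m+\beta+\sum(\mathrm{indeg}_H-1)_+\le2m+g+\beta$ leaves. So there are at most $(r+1)(2m+g+\beta)$ near vertices.

To bound $\beta$, explore $G$ breadth first for $r$ steps from all vertices of $H$. This reveals at most $N=Vs^{r+1}$ edges. Each hits a vertex already seen with conditional probability at most $2N/n$. The other edges form disjoint trees rooted at the vertices of $H$, and every root counted by $\beta$ has a hitting edge that starts in its own tree. Hence $\Pr[\beta\ge i]\le(2N^2/n)^i\le n^{-i/2}$. With $y=I/(s(r+1))$, the expectation has absolute value at most
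$$2\cdot3^{g+m}\,2^I\,n^{-E}\,n^{-(y-2m-g)_+/2}.\tag{2}$$

*Summation.* Choose $\theta$ so that $(2\sqrt s)^{s(r+1)}\le n^{\rho/2}$ for large $n$. Then
$$2^Is^Sn^{-(y-2m-g)_+/2}\le s^zn^{\rho y/2-(y-2m-g)_+/2}\le s^zn^{\rho(g+2m)/2}.$$
Multiply (1) by (2) and sum over the $O(\log^3n)$ values of $(V,S,I)$. We have $n^{V-j-E}=n^{1-j-g}$, and the remaining factors are at most $n^{\rho(g+2m)/2}$. ∎

Until the proof of Theorem 2 we use Lemma 3 with $\Phi=1$ and with $\rho$ arbitrarily small.

**Lemma 4.** *For $0\le t\le CL$ and all states $u,v$:*

(a) $|\bar A^t(u,v)-B_t(u,v)|\lesssim n^{-3/4}\omega_t$;

(b) $|D_t(u,v)|\lesssim\omega_t$ *and* $|D_t(u,v)-B_t(u,v)|\lesssim n^{-1/2}\omega_t$;

(c) $|n\pi(v)-s^{-t}Z_t(v)|\lesssim s^{-t/2}$.

*In addition:*

(d) *for each fixed $\varepsilon>0$, whp $\|\bar P^t\|\le n^2s^{-(1/2-\varepsilon)t}$ for all $t\ge0$.*

*Proof.* Expand $B_t(u,v)^m$ for even $m$ and $t\ge1$. Put $j=|\{u,v\}|$ and $a=g+j-1$. Once $u$ and $v$ belong to the graph, any further path from $u$ to $v$ that adds an arc raises the rank. A system of rank $g$ therefore has at most $at$ arcs, and size at most $t\min\{a,m/2\}$. Lemma 3 gives
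$$\mathbb E\,B_t(u,v)^m\le\sum_{a\ge1}n^{\rho(a+2m)}n^{-a}s^{t\min\{a,m/2\}}=O(n^{3\rho m}\omega_t^m).$$
Prescribing only $v$ gives, in the same way, $\mathbb E(\sum_uB_t(u,v))^m=O(n^{2\rho m}s^{mt/2})$. Take $m>3/\rho$, and apply Markov's inequality with a factor $n^{4\rho}$ and a union bound. We obtain
$$|B_t(u,v)|\lesssim\omega_t,\qquad\Big|\sum_uB_t(u,v)\Big|\lesssim s^{t/2}.\tag{3}$$
Both bounds are trivial at $t=0$.

For $i\le\ell$ write $\bar A^i=B_i+\Gamma_i$. By Lemma 2, the absolute entries of $\Gamma_i$ have sum $\lesssim n^{-3/4}$. Expand $\bar A^t$ block by block. Besides $B_t$ there are $O(1)$ terms of the form $B_{t_0}\Gamma B_{t_1}\cdots\Gamma B_{t_b}$, with $b\ge1$ and $\sum t_i\le t$. Since $\omega_i\omega_{i'}\le\omega_{i+i'}$, the first bound in (3) proves (a). Applying the second bound to $B_{t_0}$, and $\omega_i\le s^{i/2}$ to the other factors, gives
$$|(U\bar P^t)(v)|\lesssim s^{-t/2}/n.\tag{4}$$

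By (a) and (3), whp $\|\bar P^t\|\le n^2s^{-t/2}$ for $t\le\lceil2L/\varepsilon\rceil$. Submultiplicativity gives (d).

Since $\pi-\pi\bar P=U$, we have $\pi\bar P^t=\sum_{i\ge t}U\bar P^i$. Use (4), with a larger constant, for $i\le(2C+16)L$, and use (d) with $\varepsilon=1/4$ beyond that. This gives $|(\pi\bar P^t)(v)|\lesssim s^{-t/2}/n$. The matrices $P$ and $\bar P$ act identically on row vectors of sum zero, so
$$D_t(u,\cdot)=\bar A^t(u,\cdot)-s^t\pi\bar P^t,\qquad UP^t-\pi=-\pi\bar P^{t+1}.$$
These identities prove (b) and (c). ∎

We will often use three consequences, valid for $t\le CL$:
$$\pi(v)\lesssim1/n,\qquad Z_t(v)\lesssim s^t,\qquad A^t(u,v)\lesssim\omega_t^2.\tag{5}$$

### 3.2 States of Small Probability

Let $N_j(v)$ be the set of states whose distance to $v$ is exactly $j$. Following [1], put $M=\lceil\log^4n\rceil$ and define the *height*
$$h(v)=\min\{j:|N_j(v)|\ge M\}.$$
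Let $(\xi_j)$ be the generation sizes of a branching process with Poisson($s$) offspring. The generating function of $\xi_j$ is the iterate $\psi_j$, and $\psi'(1-\lambda)=\mu$.

**Lemma 5.**

(a) *For $0\le i\le L$, the number of $v\in\tilde V$ with $h(v)\ge i$ is $\lesssim ns^{-i/\eta}$. In particular, whp $h(v)\le(\eta+o(1))L<L$ on $\tilde V$.*

(b) *Whp $\pi(v)\ge s^{-h(v)}/n$ for every state with $h(v)\le L$.*

(c) *For $L\le t\le CL$, $u\in Q$ and $v\in\tilde V$, we have $|D_t(u,v)|\lesssim1+\sqrt{s^t\pi(v)}$.*

*Proof.* Condition on $N_0(v),\dots,N_j(v)$. Suppose the last set has $a$ states and their union has $b$. The slots of the other states have independent heads, uniform outside $N_0\cup\dots\cup N_{j-1}$. Hence
$$|N_{j+1}(v)|\sim\mathrm{Bin}\Big(n-b,\ 1-\Big(1-\frac a{n-b+a}\Big)^s\Big).\tag{6}$$

(a) Every state reaches every $v\in\tilde V$. So if $v\in\tilde V$ and $h(v)>i$, where $i\le L$, then $0<|N_j(v)|<M$ for all $j\le i$. In this range the point probabilities of (6) agree with those of Poisson($sa$) up to a factor $1+O(n^{-1/2})$. With $x=1-1/M$, the probability of the event is thus at most
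$$(1+o(1))\Pr[0<\xi_i<M]\le5\big(\psi_i(x)-\psi_i(0)\big).$$
Since $\psi'(1)>1$, after $O(\log M)$ iterations $x$ falls below a constant smaller than 1. Both orbits then converge to $1-\lambda$, where the derivative is $\mu$. The right side is therefore at most $n^{o(1)}\mu^i$. Apply Markov's inequality and a union bound over $i$.

(b) Apply Chernoff's bound to (6). Whp, for all $v$ and all $j\le2L$ with $a\ge M$ and $b\le\sqrt n$, we have $|N_{j+1}(v)|\ge(1-1/\log n)sa$.

Let $h=h(v)\le L$ and $r=\lfloor L/4\rfloor$. By (5) all in-degrees are $\lesssim1$, so $\sum_{j\le h}|N_j(v)|\lesssim1$. Also
$$|N_{h+j}(v)|\le\sum_{w\in N_h(v)}Z_j(w)\lesssim s^j.$$
The condition $b\le\sqrt n$ therefore holds for $r$ further steps, and $|N_{h+r}(v)|\ge\frac12s^r|N_h(v)|$. Lemma 4(c) at time $r$ now gives
$$n\,\pi(N_h(v))\ge\big(\tfrac12-o(1)\big)|N_h(v)|\ge1.$$
By stationarity, $\pi(v)\ge s^{-h}\pi(N_h(v))$.

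(c) Again let $h=h(v)\le L$. Column $v$ of $A^h$ has $\lesssim1$ nonzero entries, each $\lesssim1$ by (5). Since $D_t=D_{t-h}A^h$, Lemma 4(b) gives $|D_t(u,v)|\lesssim\omega_{t-h}$. Now apply (b). ∎

The lower bounds need many towers with distinct bases.

**Lemma 6.** *Fix $0<\delta<1$ and let $h=\lfloor(1-\delta)\eta L\rfloor$. Whp there are at least $n^{\delta/3}$ states $w$ with two properties. First, $\pi(w)\ge1/(2sMn)$. Second, for some state $v$, exactly one path of length $h$ in $G$ ends at $v$, and it starts at $w$.*

*Proof.* Let $r=\lceil\log_s2M\rceil$. Call a family tree of $h+r$ generations *good* if $\xi_h=1$, $\xi_{h+r}\ge M$, and it has at most $M^2$ vertices. We have
$$\Pr[\xi_h=1]=\prod_{j<h}\psi'(\psi_j(0))=(\mu+o(1))^h=n^{-1+\delta+o(1)}.$$
The probability that $\xi_h=1$ and an earlier generation has size at least $M$ is at most $h\Pr[\mathrm{Bin}(M,\lambda)\le1]$, which is below every fixed power of $1/n$. By the Paley–Zygmund inequality, one individual has at least $s^r/2\ge M$ descendants in generation $r$ with probability bounded away from zero. Its first $r$ generations contain more than $M^2/2$ individuals with probability $O(1/M)$. So the tree is good with probability $n^{-1+\delta+o(1)}$.

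To *query* a state is to reveal all edges into it. A state is *touched* once it has been queried or returned by a query. We run $\lfloor n^{1-\delta/2}\rfloor$ trials. Each starts at an untouched state and queries backward, breadth first, for $h+r$ generations. A trial is abandoned if a query returns a touched or repeated state, or if more than $M^2$ states are found. We halt altogether if a query returns more than $M^2$ edges, which whp never happens.

At most $n^{1-\delta/3}$ states are ever touched. Given the past, the unrevealed heads are independent and uniform on the unqueried states. Hence a query returns exactly $d\le M^2$ edges, all from distinct untouched states, with probability $(1+O(n^{-\delta/4}))e^{-s}s^d/d!$. Each trial thus finds a good tree with conditional probability at least $n^{-1+\delta-o(1)}$. Whp at least $n^{\delta/3}$ trials succeed, and their trees are disjoint.

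In each such tree let $v$ be the root and $w$ the vertex of generation $h$. Then $h(w)\le r$, and Lemma 5(b) bounds $\pi(w)$. ∎

### 3.3 Squares of the Entries

Call two distinct paths *twins* if they have the same start, end and length. A graph of rank 0 contains no twins. In rank 1 they have a rigid form.

**Lemma 7.** *Let $H$ have rank at most 1, with every vertex reachable from $u$. If $H$ contains twins starting at $u$, then there are simple twins $\alpha,\alpha'$ such that the twins starting at $u$ are exactly the pairs $\{\alpha\zeta,\alpha'\zeta\}$, where $\zeta$ is a common continuation.*

*Proof.* Add an artificial arc into $u$. All in-degrees are now positive and sum to at most $V+1$. So at most one vertex $b$ has in-degree 2, and all others have in-degree 1. At the last step where twins differ, they enter a common vertex by distinct real arcs $e,e'$. This vertex is $b$, and $b\ne u$.

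The backward route from either arc is forced until it meets $u$ or $b$. Since $b$ is reachable, one route, say that of $e$, meets $u$ first. It gives the only path $\alpha$ from $u$ that ends with $e$. If the other route met $b$ first, every path from $u$ ending with $e'$ would strictly extend $\alpha$, which contradicts the equality of lengths. So it also gives a unique path $\alpha'$. Both paths are simple, because a forced route that repeats a vertex never ends. ∎

For $t>\ell$, let $\Lambda_t(u,v)$ be the sum of $X_\gamma X_{\gamma'}$ over ordered pairs of admissible paths of length $t$ from $u$ to $v$ that differ at some step after the first $\ell$. Put
$$Y_t(u,v)=\sum_wA^\ell(u,w)^2A^{t-\ell}(w,v).$$

**Lemma 8.** *For $L-C\le t\le CL$,*
$$|D_t(u,v)^2-Y_t(u,v)-\Lambda_t(u,v)|\lesssim n^{-4/3}s^t.$$

*Proof.* In this range $\omega_t^2=O(s^t/n)$. Lemma 4(b) gives $|D_t(u,v)^2-B_t(u,v)^2|\lesssim n^{-1/2}\omega_t^2$. Let $R_j(w,v)$ be the sum of $X_\gamma^2$ over admissible paths of length $j$ from $w$ to $v$. Then
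$$B_t(u,v)^2=\Lambda_t(u,v)+\sum_wB_\ell(u,w)^2R_{t-\ell}(w,v).$$
Whp all present paths are admissible, and $X_e^2\le\mathbb 1\{e\text{ is present}\}+n^{-2}$. So, entrywise,
$$(1-1/n)^{2j}A^j\le R_j\le s^j(P+n^{-1}\mathbf 1U)^j.$$
A product of factors $P$ and $\mathbf 1U$ that contains the latter equals some $\mathbf 1UP^i$, whose entries are $\lesssim1/n$ by (5). Hence $|R_j-A^j|\lesssim\omega_j^2/n$ entrywise.

Next, $B_\ell=A^\ell-s^\ell\mathbf 1UP^{\ell-1}-\Gamma_\ell$. A row of $B_\ell-A^\ell$ thus has Euclidean norm $\lesssim n^{-9/20}$, while a row of $A^\ell$ has Euclidean norm at most $n^{1/20}$. By the Cauchy–Schwarz inequality,
$$\sum_w|B_\ell(u,w)^2-A^\ell(u,w)^2|\lesssim n^{-2/5}.$$
Together with (5), these estimates bound the total error by $\lesssim n^{-2/5}\omega_t^2$. ∎

**Lemma 9.** *Fix $0<\varepsilon<1/4$. Whp all but at most $n^{3\varepsilon}$ states $w$ satisfy*
$$\sum_uD_t(u,w)^2\ge s^t\big(n\pi(w)-2n^{-\varepsilon}\big)\qquad\text{for all }L\le t\le CL.$$

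*Proof.* The square of $\sum_u\Lambda_t(u,w)$ is a sum over systems of four paths ending at $w$. They contain twins, so $g\ge1$. By Lemma 3, its mean is $O(n^{9\rho-1}s^{2t})$. Hence
$$\sum_{w,t}s^{-2t}\Big(\sum_u\Lambda_t(u,w)\Big)^2\lesssim1.$$
So whp $|\sum_u\Lambda_t(u,w)|\le n^{-\varepsilon}s^t$ for all $t$ in the range, except at $n^{3\varepsilon}$ states at most. Since $A^\ell$ has integer entries, $\sum_uY_t(u,w)\ge Z_t(w)$. Apply Lemmas 4(c) and 8. ∎

The exceptional set is small enough that it cannot contain all the bases supplied by Lemma 6. This lets us determine every $L^p$ distance at logarithmic times.

**Theorem 3.** *For $L\le t\le CL$ and $1\le p\le\infty$, put $x=ns^{-t}$ and*
$$\Psi_p(t)=\max\Big\{\sqrt x,\ \ x\,n^{\eta-(1+\eta)/p},\ \ \sqrt x\,n^{\eta/2-(1+\eta)/p}\Big\}.$$
*Then $\Psi_p(t)\lesssim\Delta_p(t)\lesssim\Psi_p(t)$, uniformly in $p$ and $t$.*

*Proof.* *Upper bound.* Write $W_v=n\pi(v)$. By Lemma 5(c),
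$$\Big|\frac{P^t(u,v)}{\pi(v)}-1\Big|\lesssim\frac x{W_v}+\sqrt{\frac x{W_v}}.$$
Let $p<\infty$ and $a\in\{p/2,p\}$. If $a\le1$, Jensen's inequality gives $\sum_{\tilde V}\pi(v)W_v^{-a}\le1$. If $a>1$, parts (a) and (b) of Lemma 5 give, for any small fixed $\varepsilon$,
$$\sum_{v\in\tilde V}\pi(v)W_v^{-a}\le\frac1n\sum_{v\in\tilde V}s^{(a-1)h(v)}\le n^\varepsilon\sum_{i\le(1+\varepsilon)\eta L}s^{i(a-1-1/\eta)}.$$
In both cases the $p$-th root is $\lesssim\max\{1,n^{(\eta a-1-\eta)/p}\}$, uniformly in $p$. As $x\le1$, Minkowski's inequality proves the upper bound. The case $p=\infty$ follows by taking the limit.

*Lower bound, first term.* Sum Lemma 9 over the nonexceptional states, whose stationary mass is $1-o(1)$ by (5). Some $u$ then has $\sum_wD_t(u,w)^2\ge s^t/2$. Since $|D_t(u,w)|\lesssim\omega_t$,
$$2\Delta_p(t)\ge s^{-t}\sum_w|D_t(u,w)|\gtrsim1/\omega_t=\sqrt x.$$

*Lower bound, other terms.* Fix $0<\delta<1$. Choose $w$, $v$ and $h$ as in Lemma 6, with $w$ nonexceptional in Lemma 9 for $\varepsilon=\delta/10$. Let
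$$d(j)=\max_u\Big|\frac{P^j(u,w)}{\pi(w)}-1\Big|,$$
which is nonincreasing in $j$. Recall that $1\lesssim n\pi(w)\lesssim1$.

For $L\le j\le CL$, Lemma 9 gives $d(j)\gtrsim\sqrt{ns^{-j}}$. For $j<L$ we have $d(j)\ge d(\lceil L\rceil)\gtrsim1$. Also, some path of length $j$ in $G$ ends at $w$, so $d(j)+1\ge s^{-j}/\pi(w)\gtrsim ns^{-j}$. In all cases,
$$d(j)\gtrsim\max\{ns^{-j},\sqrt{ns^{-j}}\}.$$
By the choice of $v$, we have $P^t(u,v)=s^{-h}P^{t-h}(u,w)$ and $\pi(v)=s^{-h}\pi(w)\gtrsim n^{-1-\eta}$. Therefore
$$\Delta_p(t)\ge\pi(v)^{1/p}\,d(t-h)\gtrsim n^{-\delta-(1+\eta)/p}\max\{xn^\eta,\sqrt{xn^\eta}\}.$$
Since $\delta$ is arbitrary, the proof is complete. ∎

### 3.4 Proofs of the Main Theorems

Beyond logarithmic times, the lower bound comes from an eigenvalue. The next lemma is the counterpart, for our model, of the lower bounds of Coste and Zhu [9] and of Bordenave and Zhu [6].

**Lemma 10.** *For each fixed $\varepsilon>0$, whp the spectral radius of $\bar P$ is at least $s^{-1/2-\varepsilon}$.*

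*Proof.* Assume $\varepsilon<1$, and let $t$ be a prime with $L/\varepsilon\le t\le2L/\varepsilon$. By Lemma 4(a), $|\operatorname{tr}\bar A^t-\operatorname{tr}B_t|\lesssim n^{-1/4}s^{t/2}$. The trace of $B_t$ is a sum over closed admissible paths.

The part from paths of rank at least 2 has second moment $o(s^t)$. Indeed, intersecting pairs are covered by Lemma 3 with $m=2$ and $j=0$. For disjoint pairs the expectation factors, and we use $m=1$.

As $t$ is prime, a closed path of rank 1 is a repeated loop or a simple cycle. The loops contribute a term of mean absolute value at most $s$. The simple cycles contribute $t\,\Xi$, where $\Xi=\sum_cX_c$ runs over the $(1+o(1))(ns)^t/t$ unrooted directed cycles of $t$ arcs.

Put $b^2=s^t/t$. Expand $\mathbb E\,\Xi^m$ and group the cycles into connected components, over which the expectation factors. There are four kinds of component.

- A single cycle has mean zero.
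- Two identical cycles contribute $(1+o(1))b^2$ in total, even if $O(\log n)$ states must be avoided.
- Components of $i\ge3$ identical cycles contribute at most $b^2=o(b^i)$ in absolute value.
- All other components of $i$ cycles have rank at least 2, and contribute $o(b^i)$ in absolute value by Lemma 3.

So the moments of $\Xi/b$ converge to those of a standard normal variable, and $\Xi/b$ converges to it in law. Since $tb=\sqrt t\,s^{t/2}$, whp $|\operatorname{tr}\bar A^t|\ge s^{t/2}$. Some eigenvalue of $\bar A$ then has modulus at least $n^{-1/t}\sqrt s\ge s^{1/2-\varepsilon}$. ∎

*Proof of Theorem 1.* Assume $\varepsilon<1$, write $\Theta=\Theta_p(k)$, and let $K$ be a large constant.

Suppose first that $\kappa\le KL$, so that $L\le\Theta\le(2+2K)L$. As a function of real $t$, $\log_s\Psi_p(t)$ decreases with slope at least $1/2$ in absolute value, and $\Psi_p(\Theta)=e^{-k}$. Theorem 3 at $t=\lfloor(1+\varepsilon)\Theta\rfloor$ gives the upper bound. If $\Theta\ge(1+\varepsilon/2)L$, Theorem 3 at $t=\max\{\lceil L\rceil,\lfloor(1-\varepsilon)\Theta\rfloor\}$ gives the lower bound.

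Otherwise $(1-\varepsilon)\Theta\le(1-\varepsilon/2)L$. Up to that time, a walk started in $\tilde V$ is supported on at most $n^{1-\varepsilon/2}$ states of $\tilde V$. Their stationary mass is $o(1)$ by (5), so $\Delta_1(t)\ge2-o(1)>e^{-k}$.

Now suppose $\kappa>KL$, so that $2\kappa\le\Theta\le2\kappa(1+1/K)$. By Lemma 5, $\pi(v)\ge n^{-2}$ on $\tilde V$. We also have
$$P^t(u,\cdot)-\pi=(\delta_u-\pi)\bar P^t,\qquad\bar P^{t+1}=\bar P(P^t-\mathbf 1\pi),\qquad\|\bar P\|\le2.$$
For any fixed $\varepsilon'>0$, Lemmas 4(d) and 10 therefore give, whp for all $t$,
$$\tfrac14s^{-(1/2+\varepsilon')(t+1)}\le\Delta_1(t)\le\Delta_\infty(t)\le2n^4s^{-(1/2-\varepsilon')t}.$$
Taking $\varepsilon'$ small and $K$ large in terms of $\varepsilon$ proves both bounds. ∎

*Proof of Theorem 2.* With $W_v=n\pi(v)$, the squared χ-square distance from the start state $u$ is
$$ns^{-2t}\sum_{v\in\tilde V}D_t(u,v)^2/W_v.\tag{7}$$

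*A local weight.* Let $\rho=1/1000$, take $\theta$ from Lemma 3, and put $r=\lfloor\theta L\rfloor$ and $a=\min\{\theta/8,1/400\}$. Define $f(v)=s^r/Z_r(v)$ if $s^{-r}Z_r(v)\ge n^{-a}$, and $f(v)=0$ otherwise. Then $n^{-a}f(v)\in[0,1]$ is a function of $Z_r(v)$, so Lemma 3 applies to products of such factors.

By Lemma 4(c), $f(v)>0$ implies $v\in\tilde V$ and $f(v)=(1+o(1))/W_v$. The other states of $\tilde V$ have $W_v\le2n^{-a}$, and hence $s^{h(v)}\ge n^a/2$. By Lemma 5,
$$\sum_{v\in\tilde V:\,f(v)=0}\frac1{W_v}\lesssim\sum_{i:\,s^i\ge n^a/2}ns^{i(1-1/\eta)}=O\big(n^{1-a(1/\eta-1)}\big).$$
This is where $\eta<1$ is essential. These states number $o(n)$, and by Lemma 4(b) they contribute $o(s^t)$ to the sum in (7). Consequently
$$\sum_v\pi(v)f(v)=(1+o(1))\frac{\tilde n}n,\qquad\sum_{v\in\tilde V}\frac{D_t(u,v)^2}{W_v}=(1+o(1))\sum_vf(v)D_t(u,v)^2+o(s^t).\tag{8}$$
By Lemma 8, replacing $D_t(u,v)^2$ by $Y_t(u,v)+\Lambda_t(u,v)$ in the last sum costs $o(s^t)$.

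*The term $\Lambda_t$.* The fourth power of $n^{-a}\sum_vf(v)\Lambda_t(u,v)$ is a sum over systems of eight paths from $u$, forming four pairs of twins. If such a system has rank 1, Lemma 7 shows that every pair has the form $\{\alpha\zeta,\alpha'\zeta\}$ with the same $\alpha,\alpha'$. The twins differ after step $\ell$, so $\alpha$ is longer than $\ell$. Thus at least $\ell$ slots have load at least 4, and the size is at most $4t-\ell$. By Lemma 3, the fourth moment is at most
$$n^{17\rho-1}s^{4t-\ell}+\sum_{g\ge2}n^{\rho(g+16)-g}s^{4t}=O(n^{-1.03}s^{4t}).$$
By Markov's inequality and a union bound, whp for all $u$ and all $t$ in the range,
$$\Big|\sum_vf(v)\Lambda_t(u,v)\Big|\le n^{a-1/200}s^t=o(s^t).$$

*The term $Y_t$.* Let $t'=t-\ell$, so that $s^{t'}=\Omega(n^{19/20})$. By Lemma 3, $n^{-a}\sum_vf(v)B_{t'}(w,v)$ has fourth moment $O(n^{8\rho}s^{2t'})$. Whp it is therefore at most $n^{0.3}s^{t'/2}$ in absolute value for all $w$ and $t'$. With Lemma 4(b) this gives
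$$\Big|\sum_vf(v)D_{t'}(w,v)\Big|\lesssim n^a\big(n^{0.3}s^{t'/2}+n^{1/2}\omega_{t'}\big)=O(n^{-0.1}s^{t'}).$$
By (8), $\sum_vf(v)A^{t'}(w,v)=(1+o(1))s^{t'}\tilde n/n$ uniformly in $w$. Hence (7) equals
$$(1+o(1))\,\tilde ns^{-t}\cdot s^{-\ell}\sum_wA^\ell(u,w)^2.$$

*The start state.* Exploring $\ell$ steps from $u$ reveals $O(n^{1/20})$ edges. Two of them hit states already seen with probability $O(n^{-9/5})$. So whp the explored graph has rank at most 1 for every $u$.

The sum $\sum_wA^\ell(u,w)^2$ counts ordered pairs of strings of length $\ell$ that lead from $u$ to the same state. By Lemma 7 it is $s^\ell+2s^{\ell-J(u)}$ if $J(u)\le\ell$, and $s^\ell$ otherwise. Maximizing over $u$ proves the formula for $\Delta_2(t)^2$.

The two inequalities follow from this formula with a larger constant $C$ and from monotonicity in $t$, because $(1+2/s)\lambda/s<1<s\lambda$. ∎

The upper bounds survive the merging of equivalent states.

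**Corollary 1.** *Whp, for every choice of accepting states, the upper bounds of Theorems 1 and 2 hold for the automaton obtained from $\tilde V$ by merging equivalent states. Here $n$, $\tilde n$ and $J$ refer to the original DFA.*

*Proof.* The new walk and its stationary distribution are images of the old ones. The new density is thus a conditional expectation of the old density under $\pi$. Conditional expectation does not increase any $L^p$ norm. ∎

## 4 Reconstructing a Random DFA from Short Strings

The algorithm of [2] estimates the law of the final state, given that the input ends with a string $y$. Its analysis needs this law to be within $\tau/2$ of $p_y$, the law reached by reading $y$ from the stationary distribution. This is ensured in [2] by strings of polynomial length. Logarithmic length is enough at inverse-polynomial tolerance.

**Corollary 2.** *Fix $s\ge2$ and $C>1$. Whp the following holds for every start state, every string $y$ and every $n^{-C}\le\tau\le1$. If*
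$$t\ge|y|+\log_sn+2\log_s(4/\tau)+1,$$
*then the state reached on a uniform string of length $t$ with suffix $y$ has a law within $\ell^1$ distance $\tau/2$ of $p_y$.*

*Proof.* By Theorem 2, the $\ell^1$ distance from $\pi$ before reading $y$ is at most $2\Delta_2(t-|y|)\le\tau/2$. Reading $y$ applies the same map to both laws, and this cannot increase their distance. ∎

The corollary concerns only the length of the strings. The full-rank assumption in the error analysis of [2] is unaffected.

## 5 Discussion

For a fixed alphabet, we have determined to first order the time a random DFA takes to reach any accuracy in any $L^p$ distance. The finer result, Theorem 2, covers only $p=2$ and $k=O(\log n)$. It would be interesting to find the cutoff window for $p>p_c$, where a few exceptional towers control the distance. Our estimates are not claimed to be uniform in $s$, so growing alphabets remain to be treated. Another question is what happens when the symbols have unequal probabilities. The stationary mass of a tower then depends on its labels as well as its height, and it is unclear whether the χ-square distance stays below the first transition.

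## References

1. Addario-Berry, L., Balle, B., Perarnau, G.: Diameter and stationary distribution of random $r$-out digraphs. Electron. J. Combin. 27(3) (2020). arXiv:1504.06840
2. Angluin, D., Chen, D.: Learning a random DFA from uniform strings and state information. In: Algorithmic Learning Theory (2015)
3. Balle, B.: Ergodicity of random walks on random DFA. arXiv:1311.6830 (2013)
4. Bordenave, C.: A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. Ann. Sci. Éc. Norm. Supér. 53 (2020)
5. Bordenave, C., Caputo, P., Salez, J.: Cutoff at the "entropic time" for sparse Markov chains. Probab. Theory Related Fields 173 (2019). arXiv:1611.01079
6. Bordenave, C., Zhu, Y.: A second eigenvalue lower bound for the directed configuration model. arXiv:2611.07104 (2026)
7. Cheng, Y.: Polynomial-time learning of random automata from one label per word. arXiv:2611.32959 (2026)
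8. Coste, S.: The spectral gap of sparse random digraphs. Ann. Inst. Henri Poincaré Probab. Stat. 57 (2021). arXiv:1708.00530
9. Coste, S., Zhu, Y.: The spectral edge of sparse directed Erdős–Rényi graphs. arXiv:2609.18369 (2026)
10. Friedman, J.: A proof of Alon's second eigenvalue conjecture and related problems. Mem. Amer. Math. Soc. 195 (2008)
11. Grusho, A.A.: Limit distributions of certain characteristics of random automaton graphs. Math. Notes 14 (1973)
12. Lubetzky, E., Peres, Y.: Cutoff on all Ramanujan graphs. Geom. Funct. Anal. 26 (2016). arXiv:1507.04725
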